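# Learning the Reference: Identification of the Latent Distribution in Optimal Transport Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport models of counterfactuals depend on a reference distribution for the latent variable, which is usually fixed by convention. Braun, Daoud and Peña showed that covariates make a given reference testable. We ask which references pass their test when the covariates are informative enough to identify the counterfactual map. First, for outcomes of dimension at least three, two treatments generically identify the latent distribution up to a shift and a scalar. We determine exactly for which control-arm outcome functions this fails. Under full support they are the affine ones, and then no second treatment identifies the reference. Second, the best-fitting reference sample consistently recovers the patients' latent values, although the search is over arbitrary point configurations. For two-dimensional outcomes with bounded support and distinct stretch factors, the reference is never identified.

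## 1 Introduction

Suppose a trial compares two drugs and records three blood markers together with baseline covariates. A later study of the same population reports the distribution of the markers under a third drug, but no covariates. What would the markers of a patient in the first trial have been under the third drug?

Optimal transport models answer such questions by writing the outcome under each treatment as the gradient of a convex function of a shared latent variable (Ribeiro et al., 2025). Once the distribution of the latent, called the *reference*, is fixed, the outcome distributions determine all counterfactuals. Different references give different answers, however, and the usual Gaussian and uniform choices have no support in the data.

Braun, Daoud and Peña (2026) showed that a single conditional independence (CI) tests such a model when covariates act on the outcome only through the latent. They note that the reference is part of the tested hypothesis. In this work, we let the reference vary and determine which ones pass. Our contributions are as follows.

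- **Identification (Section 4, Theorem 7).** In dimension $d\ge3$, fix the outcome function of one arm. If the graph of its convex potential lies in a quadric, no second arm identifies the reference. In every other case a generic second arm identifies it up to shift and scale. No independence or parametric assumption on the latent is needed.
- **Further treatments (Corollary 8).** Counterfactuals are then identified for every other treatment whose marginal outcome distribution is known.
- **Two outcomes (Proposition 9).** The theorem fails for $d=2$.
- **Estimation (Section 5, Theorem 10).** Minimising a test statistic over all reference samples recovers the latent, with no smoothness, moment or shape constraint on the candidates.

## 2 Background and Problem Setup

We recall the model and the test of Braun et al. (2026) and then add our own assumptions.

**Notation.** We write $g_\#\mu$ for a pushforward and $Dg$ for a Jacobian. A *homothety* is a map $u\mapsto cu+b$ with $c>0$ and $b\in\mathbb R^d$. The class $\mathcal C_{\rm ot}$ consists of the $C^1$-diffeomorphisms of $\mathbb R^d$ that are gradients of convex functions. These are exactly the gradients of superlinear $C^2$ functions with positive definite Hessian, and the class is closed under inversion.

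**Problem setup.** We observe a covariate $V$, a treatment $A\in\{0,1\}$ and an outcome $Y\in\mathbb R^d$. The latent $U\in\mathbb R^d$ has law $\mu$.

**Assumption 1.** $Y=f_A(U)$ for $C^1$-diffeomorphisms $f_0,f_1$ of $\mathbb R^d$, $U\perp\!\!\!\perp A\mid V$, and $0<P(A=1\mid V)<1$ almost surely.

Let $\nu_a=(f_a)_\#\mu$, and let $T=f_1\circ f_0^{-1}$ be the counterfactual map. A model is *data consistent* if it satisfies Assumption 1 and reproduces the law of $(V,A,Y)$. Let $G_0$ be the group of $C^1$-diffeomorphisms that preserve the law of $Y$ given $A=0$, $V=v$ for almost every $v$. By the symmetry group theorem of Braun et al., the counterfactual maps of data-consistent models are the maps $T\circ M$ with $M\in G_0$.

**Definition 2 (Passing reference).** A distribution $\eta$ *passes* if some data-consistent model has latent law $\eta$ and outcome functions $h_0,h_1\in\mathcal C_{\rm ot}$.

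By their testability theorem, this means that the Brenier maps $h_a$ from $\eta$ to $\nu_a$ lie in $\mathcal C_{\rm ot}$ and satisfy $h_A^{-1}(Y)\perp\!\!\!\perp A\mid V$.

**Assumption 3.**

1. $f_a=\nabla\phi_a\in\mathcal C_{\rm ot}$ with $\phi_a\in C^\infty(\mathbb R^d)$.
2. $\mu$ is equivalent to Lebesgue measure on $\Omega$, where $\Omega$ is $\mathbb R^d$ or a bounded convex open set.
3. Every $M\in G_0$ is the identity on $f_0(\Omega)$.

The last item says that the covariates identify $T$. It holds, for example, if $V$ takes finitely many values and the posterior $\pi(u)=(P(V=v\mid U=u))_v$ is injective on $\Omega$, because every $M\in G_0$ preserves $\pi\circ f_0^{-1}$ almost everywhere. A full-rank multinomial logit with $d+1$ classes is enough.

Every homothetic image of $\mu$ passes. We call the reference *identified* if no other distribution does.

**Definition 4 (Generic).** A *perturbation family* consists of potentials $\phi_1=\bar\phi+\rho p$ with $\nabla\phi_1\in\mathcal C_{\rm ot}$, where $\bar\phi$ and $\rho>0$ are fixed smooth functions and $p$ ranges over an open set $\Theta$ of polynomials of degree at most five. A property holds *for generic $f_1$* if in every such family it holds for Lebesgue-almost every $p$.

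Every smooth $\nabla\bar\phi\in\mathcal C_{\rm ot}$ is the centre of such a family. It suffices to let $\rho$ decay so fast that $D^2(\rho p)\succeq-\frac12D^2\bar\phi$ for all $p$ in the unit ball.

## 3 Related Work

**Dependence on the reference.** Ribeiro et al. (2025) identify optimal transport counterfactuals for a fixed reference. The dependence on that choice is discussed by Dance and Bloem-Reddy (2024), De Lara and Ganassali (2025), Baptista et al. (2026) and Braun et al. (2026). The same couplings describe efficient risk sharing with several goods (Carlier et al., 2012). To our knowledge, recovery of the reference has not been studied in this literature.

**Inverse transport and nonlinear ICA.** Peyré et al. (2026) identify a bilinear cost from a transport plan when the Hessian of its potential varies enough. As here, the linear case is degenerate, but their unknown is a matrix and ours is a distribution. Nonlinear ICA recovers a latent from auxiliary variables by assuming conditionally independent components (Hyvärinen et al., 2019). We use convexity in two arms instead.

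**Conservation laws and Gauss maps.** The closest mathematical work concerns the system $y_t+T(y)_x=0$. Writing $y$ and $T(y)$ as gradients in a common variable corresponds to finding an entropy for this system (Godunov, 1961; Mock, 1980), so our latent is an entropy variable. Locally, strictly hyperbolic systems with $d=2$ have many entropies (Lax, 1971), while for $d\ge3$ the problem is overdetermined.

Our equations (2) and (5) are, in different unknowns, the known entropy equations (Conlon and Liu, 1981; Sévennec, 1994). Jenssen and Kogan (2012) classify their local solution sets for $d=3$ and record that a gradient flux has a second solution. Geometrically, our question asks whether the graph of $(\phi_0,\phi_1)$ is determined by its Gauss map, a type of problem studied by Weiner (1986) and Borisenko (1992). We add the global dichotomy for an arbitrary fixed $f_0$ in every dimension $d\ge3$, and its stability along unrestricted sequences of references.

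## 4 Identification of the Reference

We begin with the intuition. All passing references give the same counterfactual map, so they differ by a change of the latent variable. This change must solve a linear system. Write $H_a=D^2\phi_a$.

**Lemma 5 (Change of latent).** *A distribution $\eta$ passes if and only if $\eta=w_\#\mu$, where $w=h_0^{-1}\circ f_0=h_1^{-1}\circ f_1$ on $\Omega$ for some $h_0,h_1\in\mathcal C_{\rm ot}$. In that case*
$$H_0\,Dw\ \text{ and }\ H_1\,Dw\ \text{ are symmetric on }\Omega,\tag{1}$$
*and $\eta$ is a homothetic image of $\mu$ if and only if $w$ is a homothety on $\Omega$.*

*Moreover, if $H_aw_*=\nabla\gamma_a$ on $\Omega$ for compactly supported $\gamma_0,\gamma_1\in C^2(\mathbb R^d)$, then $w=\mathrm{id}+\varepsilon w_*$ has the above form for all small $|\varepsilon|$.*

Let $L=H_0^{-1}H_1$, which is the transpose of $DT$ at $f_0(u)$. Where $L$ has distinct eigenvalues $\lambda_1<\dots<\lambda_d$, choose $H_0$-orthonormal eigenvectors $e_1,\dots,e_d$. Then (1) says that $w$ may stretch these directions but not turn them: $Dw\,e_i=s_ie_i$.

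If the directions are constant, each can be stretched separately. If they twist from point to point, the stretch factors are coupled. Appendix A.1.3 shows that every triple of distinct indices $i,j,k$ imposes the relation
$$\sum_{m\in\{i,j,k\}}N_ms_m=0,\qquad N_m=\beta_m\big(C^1_{ijk}-\lambda_mC^0_{ijk}\big).\tag{2}$$
Here $C^a_{ijk}=D^3\phi_a(e_i,e_j,e_k)$ and $(\beta_i,\beta_j,\beta_k)=(\lambda_j-\lambda_k,\lambda_k-\lambda_i,\lambda_i-\lambda_j)$. Note that $\sum\beta_mt_m=0$ if and only if $t_m$ is an affine function of $\lambda_m$ on the triple.

The reference is identified when such relations force all $s_i$ to be equal. If every $C^0_{ijk}$ vanishes, then $s_m=\lambda_m$ also satisfies (2). This is the source of the exceptional case.

**Definition 6 (Quadric outcome function).** We call $f_0$ *quadric* if a non-zero polynomial $F$ of degree at most two satisfies $F(u,\phi_0(u))=0$ for all $u\in\Omega$.

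**Theorem 7 (Identification of the Reference).** *Let $d\ge3$, let Assumptions 1 and 3 hold, and fix $f_0$.*

1. *If $f_0$ is not quadric, then for generic $f_1$ the reference is identified.*
2. *If $f_0$ is quadric, then the reference is not identified for any $f_1$. For generic $f_1$ only one further parameter is free: there is a vector field $w_*$ such that every passing reference is the law of $cU+c'w_*(U)+b$ for some $c,c'\in\mathbb R$ and $b\in\mathbb R^d$.*

*For $\Omega=\mathbb R^d$, the function $f_0$ is quadric if and only if it is affine.*

By Lemma 5, the first case identifies every patient's latent value up to one common homothety. On a bounded support there are nonlinear exceptions, such as $\phi_0(u)=\sqrt{1+|u|^2}$ on $\Omega$.

The case $f_0=\mathrm{id}$ is the common model in which $T$ is itself the optimal transport map between the arms. There, generically, every passing reference is the law of a shifted linear combination of the two potential outcomes.

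**Corollary 8 (Further treatments).** *Suppose the reference is identified. Let a further treatment have outcome function $f_2\in\mathcal C_{\rm ot}$, and suppose only $\nu_2=(f_2)_\#\mu$ is known. Then every data-consistent model with outcome functions $h_0,h_1,h_2\in\mathcal C_{\rm ot}$ that reproduces $\nu_2$ satisfies $h_2\circ h_0^{-1}=f_2\circ f_0^{-1}$ on $f_0(\Omega)$.*

This answers the opening question. With two outcomes there are no triples, and the local freedom found by Lax persists on the whole support.

**Proposition 9 (Two outcomes).** *Let $d=2$, let Assumptions 1 and 3 hold with $\Omega$ bounded, and let $L$ have distinct eigenvalues on $\overline\Omega$. Then there is an infinite-dimensional space of vector fields $w_*$ for each of which the law of $U+\varepsilon w_*(U)$ passes for all small $|\varepsilon|$. In particular, the reference is not identified.*

The eigenvalue condition is stable under perturbation and allows non-quadric $f_0$, so Theorem 7 requires $d\ge3$.

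## 5 Estimation of the Latent

Theorem 7 concerns references that pass exactly. It leaves open whether a sequence of very different references could come ever closer to passing, for instance by collapsing onto a subspace or spreading over widely separated scales. We now rule this out.

Consider a randomised trial, $A\perp\!\!\!\perp(U,V)$, with $n$ independent patients per arm. Let $V$ take finitely many values and let $\pi$ be continuous and injective on $\Omega$. The function $\pi_a=\pi\circ f_a^{-1}$ gives the conditional law of $V$ given $Y$ in arm $a$, so a classifier can estimate it. We only require estimates with
$$\frac1n\sum_i|\hat\pi_a(Y_{a,i})-\pi_a(Y_{a,i})|\to0\quad\text{almost surely}.$$

A *reference sample* consists of any $n$ distinct points $u_1,\dots,u_n\in\mathbb R^d$, together with an optimal assignment, for the quadratic cost, of these points to the outcomes of each arm. Relabel the patients so that $u_i$ is assigned to $Y_{0,i}$ and $Y_{1,i}$, and set
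$$\delta_n=\frac1n\sum_i\big|\hat\pi_0(Y_{0,i})-\hat\pi_1(Y_{1,i})\big|.$$
This is a sample version of the CI condition: patients who are given the same latent should have the same covariate distribution. As the reference sample varies, $\delta_n$ takes finitely many values, so a minimiser exists.

**Theorem 10 (Consistency).** *In this setting, let $d\ge3$, let Assumptions 1 and 3 hold, and let $f_0$ be non-quadric. For generic $f_1$, almost surely, the minimum of $\delta_n$ tends to zero, and for every sequence of reference samples with $\delta_n\to0$ there are homotheties $g_n$ with*
$$\frac1n\sum_{i=1}^n\min\{1,|g_n(u_i)-U_{a,i}|\}\to0,\qquad a=0,1,$$
*where $U_{a,i}=f_a^{-1}(Y_{a,i})$ is the patient's true latent.*

The proof shows that if part of the rescaled sample escaped to infinity, the boundary of the remaining part would be a hypersurface tangent to $d-1$ of the directions $e_i$. The twisting of these directions excludes such a hypersurface.

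## 6 Examples

### 6.1 A rejection caused by the reference

In Setting 1 of Braun et al., $U\sim\mathcal N(0,I_2)$, $f_0=\mathrm{id}$ and $f_1=S_1$. The optimal transport class with reference $\mathcal N(0,I_2)$ is not data consistent there. However,
$$S_1=\begin{pmatrix}1.7&0\\1&1\end{pmatrix},\quad B=\begin{pmatrix}2&-1\\-1&0.7\end{pmatrix}\quad\text{give}\quad BS_1=\begin{pmatrix}2.4&-1\\-1&0.7\end{pmatrix}.$$
Hence $h_0=B^{-1}$ and $h_1=S_1B^{-1}=B^{-1}(BS_1)B^{-1}$ are symmetric positive definite, and $\mathcal N(0,B^2)$ passes. A rejection in that setting refutes the chosen reference, not the optimal transport structure.

### 6.2 An explicit identified model

Let $\Omega=\mathbb R^4$ and
$$\phi_0=\tfrac12|u|^2+u_1u_2(u_3+u_4)+|u|^4,\qquad \phi_1=\tfrac12\sum_m m\,u_m^2+u_1u_3u_4+|u|^4 .$$
Both Hessians are at least $(1-2|u|+4|u|^2)I\succ0$. At the origin $\lambda_m=m$. Relation (2) for the triples $123$ and $124$ gives $s_m=c+t/m$, and the triple $134$ then gives $t=0$. So the relations (2) have rank three at the origin.

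Along each line through the origin, the eigenvalues and eigenvectors can be chosen analytically by Rellich's theorem. The spectrum is therefore simple, and the rank is three, on a dense set. Every $C^1$ solution of (1) then has $Dw=s(u)I$ everywhere, which forces $s$ to be constant. The reference is identified for every law of $(U,V)$ satisfying Assumption 3.

## 7 Discussion

With three or more outcomes and informative covariates, the reference of an optimal transport model can generically be learned from the data. Fixing it to be Gaussian is then a substantive assumption about the latent. With two outcomes, as in the ACTG 175 analysis of Braun et al., many references can pass.

Our results assume that some optimal transport model is correct and that the covariates identify the counterfactual map between two arms. Genericity cannot be dropped, as coordinatewise outcome functions show. Theorem 10 gives neither a rate nor an efficient algorithm. The linearity of (1) may help with both. The planar case with unbounded support or coinciding eigenvalues remains open.

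## Appendix A. Proofs

We use two standard results. A cyclically monotone set lies in the subdifferential of a convex function (Rockafellar, 1970). If one marginal is absolutely continuous, there is exactly one coupling with cyclically monotone support, and it is induced by the gradient of a convex function (McCann, 1995).

We also use an elementary fact. If $d\ge2$ and $D^2\chi=\kappa(u)H_0$ on $\Omega$ for a smooth $\chi$, then $\kappa$ is constant. Indeed, symmetry of third derivatives gives $(\nabla\kappa\cdot x)H_0x'=(\nabla\kappa\cdot x')H_0x$ for all vectors $x,x'$.

### A.1 Identification

#### A.1.1 Lemma 5: Change of latent

*Proof.* Let $\eta$ pass with outcome functions $h_a$. By the symmetry group theorem and Assumption 3, $h_1\circ h_0^{-1}=T$ on $f_0(\Omega)$, so the two expressions for $w$ agree. Data consistency gives $(h_0)_\#\eta=\nu_0$, so $\eta=w_\#\mu$. Conversely, given such $h_a$, the model with latent $w(U)$ is data consistent.

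Write $h_a^{-1}=\nabla\psi_a$. Then $H_aw=\nabla(\psi_a\circ f_a)$. The Jacobian of $H_aw$ is $D^3\phi_a(w,\cdot,\cdot)+H_aDw$, and its first term is symmetric. So (1) holds exactly when both fields $H_aw$ have symmetric Jacobians, as gradients do.

If $\eta=g_\#\mu$ for a homothety $g$, then $h_0\circ g$ is the gradient of a convex function and transports $\mu$ to $\nu_0$. Hence $h_0\circ g=f_0$ and $w=g$ on $\Omega$. The converse is clear.

For the last claim let $\psi_a=\phi_a^*+\varepsilon\,\gamma_a\circ f_a^{-1}$, where $\phi_a^*$ is the convex conjugate. For small $|\varepsilon|$ this function is superlinear with positive definite Hessian. It satisfies $\nabla\psi_a\circ f_a=\mathrm{id}+\varepsilon w_*$ on $\Omega$, so we take $h_a=(\nabla\psi_a)^{-1}$. ∎

#### A.1.2 Quadrics

The next lemma is a form of the classical Pick–Berwald theorem (see Nomizu and Sasaki, 1994). In this subsection $\phi=\phi_0$, subscripts $i,j,k,l$ denote coordinate derivatives, and $\tau=(\det H_0)^{-1/(d+2)}$.

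**Lemma 11.** *For $d\ge3$ the following are equivalent.*

- *(a) $f_0$ is quadric.*
- *(b) At every point of $\Omega$, $D^3\phi$ vanishes on all $H_0$-orthonormal triples.*
- *(c) On $\Omega$,*
$$\tau\phi_{ijk}+\tau_i\phi_{jk}+\tau_j\phi_{ik}+\tau_k\phi_{ij}=0.\tag{3}$$

*They imply $D^2\tau=\kappa H_0$ on $\Omega$ for a constant $\kappa$. For $\Omega=\mathbb R^d$ they hold if and only if $f_0$ is affine.*

*Proof.* *(b) ⇔ (c).* The symmetric trilinear forms that vanish on all orthonormal triples form a proper subspace, invariant under the orthogonal group. It contains the forms $\zeta_i\phi_{jk}+\zeta_j\phi_{ik}+\zeta_k\phi_{ij}$ with $\zeta\in\mathbb R^d$. Their complement, the harmonic cubics, is irreducible, so the subspace contains nothing else. If $\phi_{ijk}$ has this form, contraction with $H_0^{-1}$ gives $\zeta=-\nabla\log\tau$.

*(c) ⇒ (a).* Differentiate (3) in direction $l$ and antisymmetrise in $k,l$:
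$$\tau_{il}\phi_{jk}+\tau_{jl}\phi_{ik}=\tau_{ik}\phi_{jl}+\tau_{jk}\phi_{il}.$$
Contracting $j,k$ with $H_0^{-1}$ gives $D^2\tau=\kappa H_0$, and $\kappa$ is constant. So $\tau=\kappa\phi+\ell$ with $\ell$ affine. The left side of (3) is then the third derivative of $\frac\kappa2\phi^2+\ell\phi$, which must be a polynomial of degree at most two. Since $\tau\neq0$, this relation is non-trivial.

*(a) ⇒ (c).* Let $\alpha\phi^2+\ell\phi+q=0$ with $\ell$ affine and $\deg q\le2$. Three differentiations give (3) with $\tilde\tau=2\alpha\phi+\ell$ in place of $\tau$. Contraction shows that $\tilde\tau/\tau$ is constant. The constant is non-zero, since otherwise $\alpha$, $\ell$ and $q$ all vanish.

If $\Omega=\mathbb R^d$, divide the relation by $\phi^2$ and let $|u|\to\infty$. Superlinearity gives $\alpha=0$. Then $\ell=\tilde\tau$ has no zero, so it is constant and $\phi$ is quadratic. The converse is clear. ∎

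#### A.1.3 Solutions of the linear system

Let $d\ge3$, and let $w\in L^1_{\rm loc}(\Omega;\mathbb R^d)$ solve (1) in the sense of distributions. Near a point where $L$ has simple spectrum, choose the $e_i$ smoothly. Write $\partial_i$ for the derivative along $e_i$, and $\partial_ie_j=\sum_k\Gamma_{ij}^ke_k$.

For $j\ne k$, differentiating $e_j^\top H_ae_k=0$ along $e_i$ gives
$$C^0_{ijk}+\Gamma_{ij}^k+\Gamma_{ik}^j=0,\qquad C^1_{ijk}+\lambda_k\Gamma_{ij}^k+\lambda_j\Gamma_{ik}^j=0.$$
Therefore
$$\Gamma_{ij}^k=\frac{C^1_{ijk}-\lambda_jC^0_{ijk}}{\lambda_j-\lambda_k}.\tag{4}$$

Write $\partial_jw=\sum_kw_j^ke_k$. Then (1) reads $w_j^k=w_k^j$ and $\lambda_kw_j^k=\lambda_jw_k^j$. Hence $\partial_jw=s_je_j$ for distributions $s_j$. For $i\neq j$, apply the identity
$$\partial_i\partial_j-\partial_j\partial_i=\sum_k(\Gamma_{ij}^k-\Gamma_{ji}^k)\partial_k$$
to $w$. The $e_j$-component gives
$$\partial_is_j=\Gamma_{ji}^j(s_i-s_j)\qquad(i\ne j).\tag{5}$$
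For $k\notin\{i,j\}$, the $e_k$-component gives $(s_j-s_k)\Gamma_{ij}^k=(s_i-s_k)\Gamma_{ji}^k$. By (4) and $N_i+N_j+N_k=0$, this is (2).

Equation (5) determines every first derivative of $s$ except $x_m=\partial_ms_m$. We obtain these by differentiating (2). Write $\equiv$ for equality modulo linear combinations of $s_1,\dots,s_d$ whose coefficients are smooth functions of $u$ and of the derivatives of $\phi_1$ up to order four. Sums over $m$ run over the triple.

Applying $\partial_k$ to (2) gives
$$N_kx_k+\sum_m(\partial_kN_m)s_m+\sum_{m\ne k}N_m\Gamma_{mk}^m(s_k-s_m)=0,\tag{6}$$
so $N_kx_k\equiv0$, and likewise for $i$ and $j$. Commuting derivatives and using (5) gives $\partial_ix_k\equiv(\Gamma_{ik}^k-2\Gamma_{ki}^k)x_k$, so $N_k\partial_ix_k\equiv0$.

The function $N_m$ involves third derivatives of $\phi_1$ only through $\beta_mC^1_{ijk}$. Applying $\partial_i$ to (6) therefore gives
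$$(\partial_iN_k)\,x_k+(\partial_kN_i)\,x_i+D^5\phi_1(e_i,e_i,e_k,e_k,e_j)\sum_m\beta_ms_m\equiv0.\tag{7}$$
There is one such equation for each pair in the triple. The determinant of these three equations in $x_i,x_j,x_k$ is, up to sign,
$$\Delta=\partial_jN_i\,\partial_kN_j\,\partial_iN_k+\partial_iN_j\,\partial_jN_k\,\partial_kN_i .$$

Call $u\in\Omega$ *regular* if $L(u)$ has simple spectrum and, for each triple, $N_iN_jN_k\ne0$ or $\Delta\ne0$ at $u$. The regular points form an open set $\Omega^*$.

**Lemma 12.**

- *(a) Every solution $w$ is smooth on $\Omega^*$. If $Dw$ vanishes at a point of $\Omega^*$, it vanishes on the connected component of that point.*
- *(b) If, for some $k$, a smooth hypersurface is tangent to all $e_l$ with $l\ne k$, then it contains no regular point.*

*Proof.* (a) Near a regular point, (5)–(7) express every first derivative of $s$ as a linear function of $s$ with smooth coefficients. Locally $s$ lies in some Sobolev space $H^r$, and the equations raise $r$ by one at each step. So $s$ is smooth. Along any curve it solves a linear ODE, which gives the second claim.

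(b) Choose distinct $i,j\ne k$. The bracket $[e_i,e_j]$ is tangent to the hypersurface. By (4), its $e_k$-component is
$$\Gamma_{ij}^k-\Gamma_{ji}^k=\frac{N_k}{(\lambda_i-\lambda_k)(\lambda_j-\lambda_k)}.$$
So $N_k=0$ on the hypersurface. The tangential derivatives $\partial_iN_k$ and $\partial_jN_k$ vanish too, and hence $\Delta=0$. ∎

Let $\mathcal W$ be the space of solutions $w$ modulo constants. It contains the identity.

**Lemma 13.** *For generic $f_1$ the following hold.*

- *(a) $\Omega\setminus\Omega^*$ has $(d-1)$-dimensional Hausdorff measure zero.*
- *(b) $\dim\mathcal W\le2$, and $\dim\mathcal W=1$ if $f_0$ is not quadric.*

*Proof.* Fix a perturbation family. Since $\rho>0$, the point $u$ and the derivatives of $\phi_1$ at $u$ up to order five are coordinates on $\Omega\times\Theta$. Where the spectrum is simple, we may locally replace the derivatives of orders three to five by their components in the frame $(e_i)$.

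(a) Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. Apply this to $H_0^{-1/2}H_1H_0^{-1/2}$. The same then holds for the set of $(u,p)$ where $L$ has a repeated eigenvalue.

Off that set, fix a triple and an index $l$ in it. The equation $N_l=0$ determines $C^1_{ijk}$ and leaves the three coordinates $z_m=D^4\phi_1(e_m,e_i,e_j,e_k)$ free. For $m,m'$ in the triple, $\partial_mN_{m'}$ equals $\beta_{m'}z_m$ plus terms involving at most three derivatives of $\phi_1$. Hence
$$\frac{\partial^3\Delta}{\partial z_i\,\partial z_j\,\partial z_k}=2\beta_i\beta_j\beta_k\ne0 .$$
At a zero of $\Delta$, one of $\Delta$, $\partial\Delta/\partial z_i$ and $\partial^2\Delta/\partial z_i\partial z_j$ therefore vanishes and has a non-zero $z$-derivative. So $\{N_l=\Delta=0\}$ is locally covered by three submanifolds of codimension two.

The irregular pairs $(u,p)$ thus lie in countably many submanifolds of codimension at least two. By Sard's theorem, almost every $p$ is a regular value of all their projections to $\Theta$. For such $p$, the set $\Omega\setminus\Omega^*$ lies in countably many submanifolds of dimension at most $d-2$.

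(b) Fix $u_0\in\Omega$. If $f_0$ is not quadric, choose $u_0$ where Lemma 11(b) fails. Then $C^0_{123}$ is a real-analytic function of the orthonormal frame at $u_0$, and it is not identically zero on either component of the orthogonal group. It therefore vanishes only on a Haar-null set of frames.

So for almost every value of the derivatives of $\phi_1$ at $u_0$ up to order four, the spectrum is simple, all $N_m$ are non-zero, and, in the non-quadric case, $C^0_{123}\ne0$. Fix such a value. The point $u_0$ is then regular.

Eliminate $x_i$ and $x_k$ from (7) by (6). For each triple $i<j<k$, the vector $s(u_0)$ satisfies (2) and
$$q_{ijk}\sum_m\beta_ms_m+\ell_{ijk}(s)=0.\tag{8}$$
Here the $q_{ijk}=D^5\phi_1(e_i,e_i,e_k,e_k,e_j)$ are distinct coordinates, and the linear forms $\ell_{ijk}$ do not involve fifth derivatives.

Divide (8) by $q_{ijk}$ and let all $q_{ijk}\to\infty$. The limiting equations say that $s_m=c+t\lambda_m$ for all $m$, so they have rank $d-2$. On these vectors, (2) for the triple $123$ reads
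$$t\,C^0_{123}\sum_m\beta_m\lambda_m^2=0.$$
The sum is non-zero, so in the non-quadric case the rank rises to $d-1$. A minor of size $d-2$, respectively $d-1$, of the system (2), (8) is therefore a non-zero polynomial in the $q_{ijk}$. By Fubini's theorem, for almost every $p$ the vector $s(u_0)$ lies in a fixed space of dimension at most two, respectively one.

By (a), $\Omega^*$ has full measure. It is also connected, since a relatively closed set of $(d-1)$-dimensional measure zero cannot separate $\Omega$. By Lemma 12(a), the map $w\mapsto s(u_0)$ is injective on $\mathcal W$. ∎

#### A.1.4 Theorem 7 and Corollary 8: Identification of the Reference

*Proof of Theorem 7.* Part 1 follows from Lemmas 5 and 13(b). The scalar in $w=cu+b$ is positive because $Dw$ is a product of two positive definite matrices. The final sentence of the theorem is part of Lemma 11.

For part 2, we construct a passing reference whose $w$ is not a homothety. The generic claim then follows from $\dim\mathcal W\le2$.

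*Case 1: $L$ is scalar throughout $\Omega$.* Then $H_1=\lambda H_0$ for a constant $\lambda$. Apply Lemma 5 with any non-zero $\gamma_0\in C_c^\infty(\Omega)$, $\gamma_1=\lambda\gamma_0$ and $w_*=H_0^{-1}\nabla\gamma_0$.

*Case 2: $L$ is somewhere non-scalar and $\Omega=\mathbb R^d$.* Then $f_0(u)=Bu+b$ with $B\succ0$. The maps $h_0(x)=Bf_1^{-1}(Bx)+b$ and $h_1(x)=Bx$ lie in $\mathcal C_{\rm ot}$. They give $w=B^{-1}f_1$, whose Jacobian is $L$.

*Case 3: $L$ is somewhere non-scalar and $\Omega$ is bounded.* Let $\gamma_0=\phi_1/\tau$ and $w_*=H_0^{-1}\nabla\gamma_0$, both smooth on $\mathbb R^d$. Put $E=\nabla\tau\nabla\gamma_0^\top+\nabla\gamma_0\nabla\tau^\top$. On $\Omega$, Lemma 11 gives
$$\tau H_0Dw_*=\tau D^2\gamma_0-\tau D^3\phi_0(w_*,\cdot,\cdot)=\tau D^2\gamma_0+E+(\nabla\tau\cdot w_*)H_0,$$
$$H_1=D^2(\tau\gamma_0)=\tau D^2\gamma_0+E+\kappa\gamma_0H_0 .$$
Hence
$$\tau Dw_*=L+(\nabla\tau\cdot w_*-\kappa\gamma_0)I.$$
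So $w_*$ solves (1), and its Jacobian is somewhere non-scalar. Integrating $H_1w_*$ along rays from a point of $\Omega$ gives a smooth $\gamma_1$ on $\mathbb R^d$ with $\nabla\gamma_1=H_1w_*$ on the convex set $\Omega$. Cut off $\gamma_0$ and $\gamma_1$ outside $\overline\Omega$ and apply Lemma 5. ∎

*Proof of Corollary 8.* The model has reference $g_\#\mu$ for a homothety $g$. Each $h_a\circ g$ is the gradient of a convex function and transports $\mu$ to $\nu_a$. So $h_a\circ g=f_a$ on $\Omega$ for $a=0,2$. ∎

#### A.1.5 Proposition 9: Two outcomes

We use two results of Duistermaat and Hörmander.

**Lemma 14 (Hörmander, 1985, Theorems 26.1.5 and 26.1.7).** *Let $\mathcal P$ be a differential operator with smooth real coefficients on an open set $X$.*

- *(a) Let $I$ be a compact bicharacteristic arc that projects injectively to $X$, and let $r\in\mathbb N$. There is $\gamma\in C^r(X)$ whose singular support is the projection of $I$, and for which $\mathcal P\gamma$ is smooth away from the two endpoints.*
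- *(b) If no complete bicharacteristic lies over a compact set $K\subset X$, then $\mathcal P\gamma=g$ has a smooth solution near $K$ for every $g$ in a subspace of $C^\infty(X)$ of finite codimension.*

*Proof of Proposition 9.* Let $X\supset\overline\Omega$ be a convex open set on which $\lambda_1<\lambda_2$, and choose $e_1,e_2$ smoothly on $X$. Define
$$\mathcal P\gamma=\operatorname{curl}(H_1H_0^{-1}\nabla\gamma).$$
Its principal symbol is $(\xi\cdot e_1)(\xi\cdot e_2)$ times a nowhere-vanishing function, so its bicharacteristics project to orbits of $e_1$ and $e_2$. These fields have no zeros in $X$. By the Poincaré–Bendixson theorem they have no closed orbits, and every half-orbit leaves $\overline\Omega$.

Choose infinitely many distinct orbits of $e_1$ that meet $\Omega$. On each, choose an arc that meets $\Omega$ and has its endpoints outside $\overline\Omega$. Lemma 14(a) gives $C^3$ functions with these disjoint singular supports, whose images under $\mathcal P$ are smooth near $\overline\Omega$.

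By Lemma 14(b), a subspace of finite codimension in their span can be corrected by smooth functions to solutions of $\mathcal P\gamma_0=0$ near $\overline\Omega$. Each non-trivial combination remains non-smooth in $\Omega$. Taking real and imaginary parts gives real solutions whose restrictions to $\Omega$ span an infinite-dimensional space.

For each solution let $w_*=H_0^{-1}\nabla\gamma_0$. The field $H_1w_*$ is curl-free on a convex neighbourhood of $\overline\Omega$, so it equals some $\nabla\gamma_1$ there. Cut off both functions and apply Lemma 5. ∎

### A.2 Estimation

#### A.2.1 Theorem 10: Consistency

*Proof.* Let $f_1$ satisfy Lemma 13. We work on the almost sure event on which the estimation errors of the $\hat\pi_a$ tend to zero, the true latents are distinct, and their empirical law in each arm converges weakly to $\mu$.

Optimal assignments are cyclically monotone. Every point in the support of a weak limit of empirical laws is a limit of sample points, so this property passes to limits.

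*Step 1: the minimum tends to zero.* Take $u_i=U_{0,i}$. In arm 0 the identity assignment is optimal. In arm 1, every limit of the empirical law of $(u_i,Y_{1,i})$ couples $\mu$ and $\nu_1$ and has cyclically monotone support, so it is induced by $f_1$. The empirical law of $(U_{0,i},U_{1,i})$ therefore tends to the law of $(U,U)$. Since $\pi$ is bounded and continuous on $\Omega$, we get $\delta_n\to0$.

*Step 2: passing to a limit.* Now take any reference samples with $\delta_n\to0$. Every limit of the empirical law of $(U_{0,i},U_{1,i})$ has marginals $\mu$ and is concentrated on $\{\pi(x)=\pi(x')\}$. By injectivity, it is the law of $(U,U)$.

Homotheties do not change optimal assignments. For $n\ge3$ we may therefore normalise the points so that the closed unit ball contains at least $n/2$ of them, and no ball of smaller radius does.

Compactify $\mathbb R^d$ by adding a point $\infty\xi$ for each unit vector $\xi$. Every subsequence has a further subsequence along which the empirical law of $(U_{0,i},U_{1,i},u_i)$ converges to the law of some $(U,U,W)$. Let $S$ be the support of $(U,W)$, and let $S_{\rm fin}$ be the part where the second coordinate is finite. We have $P(|W|\le1)\ge\frac12$.

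For $a=0,1$, the set $\{(f_a(x),w):(x,w)\in S_{\rm fin}\}$ is cyclically monotone. Dividing $(u_i-u_j)\cdot(Y_{a,i}-Y_{a,j})\ge0$ by $|u_i|$ and passing to the limit also gives
$$\xi\cdot\big(f_a(x)-f_a(x')\big)\ge0\quad\text{whenever }(x,\infty\xi)\in S,\ (x',w')\in S_{\rm fin}.\tag{9}$$

*Step 3: no mass escapes.* Let $K_a$ be the closed convex hull of $\{f_a(x'):(x',w')\in S_{\rm fin}\}$. Almost surely, $f_a(U)\in K_a$ if $W$ is finite, and by (9), $f_a(U)\notin\operatorname{int}K_a$ otherwise. Boundaries of convex sets are Lebesgue-null. So, up to null sets,
$$\{W\text{ finite}\}=\{f_0(U)\in\operatorname{int}K_0\}=\{f_1(U)\in\operatorname{int}K_1\}.$$
In particular $\operatorname{int}K_0$ meets $f_0(\Omega)$, and by continuity $T(K_0\cap f_0(\Omega))\subset K_1$.

Suppose $W$ is infinite with positive probability. Then the connected open set $f_0(\Omega)$ meets $\partial K_0$. Let $y=f_0(x)$ be any point of this intersection. Every neighbourhood of $y$ has positive $\nu_0$-mass outside $K_0$, and $S$ is closed. Hence $(x,\infty\xi)\in S$ for some $\xi$.

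By (9), every $z\in K_0$ near $y$ satisfies
$$\xi\cdot(z-y)\le0\qquad\text{and}\qquad\xi\cdot(T(z)-T(y))\le0.$$
Differentiating along segments in $K_0$ shows that $\xi$ and $DT(y)^\top\xi=L(x)\xi$ are both outer normals of $K_0$ at $y$. Wherever the unit normal is unique, it is therefore an eigenvector of $L(x)$.

The set $\partial K_0\cap f_0(\Omega)$ has positive $(d-1)$-dimensional measure, and the unit normal is unique at almost all of its points. By Lemma 13(a), we can choose such a point $y$ for which $x$ is regular. Normals at nearby points are close to the normal at $y$. So for one fixed $k$, the normal is parallel to $e_k\circ f_0^{-1}$ at almost every boundary point near $y$.

Write the boundary near $y$ as the graph of a Lipschitz function $r$. Its gradient agrees almost everywhere with a smooth function of the base point and of $r$. Hence $r$ is $C^1$, and by iteration smooth. The preimage of the graph under $f_0$ is a smooth hypersurface through $x$ whose tangent vectors $t$ satisfy $e_k^\top H_0t=0$. It is tangent to all $e_l$ with $l\ne k$, which contradicts Lemma 12(b). So $W$ is finite almost surely.

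*Step 4: identifying the limit.* By cyclical monotonicity there are convex functions $\psi_a$ with $W\in\partial\psi_a(f_a(U))$ almost surely. Each $\psi_a$ is finite almost everywhere on the open set $f_a(\Omega)$, so it is finite and locally Lipschitz there. Thus $W=w(U)$, where
$$w=\nabla\psi_0\circ f_0=\nabla\psi_1\circ f_1\quad\text{almost everywhere on }\Omega.$$
The field $w$ is locally bounded and $H_aw=\nabla(\psi_a\circ f_a)$, so it solves (1) in the sense of distributions. Lemma 13(b) gives $W=cU+b$.

Monotonicity gives $c\ge0$. If $c=0$, a ball of radius $\frac12$ would eventually contain more than half of the points, contrary to the normalisation. So $c>0$, and with $g(u)=(u-b)/c$ both averages in the theorem tend to zero along the subsequence.

Every subsequence has such a further subsequence. Hence the infimum over homotheties of the sum of the two averages tends to zero along the whole sequence. ∎
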